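# A SHORT PROOF OF THE DESPRÉS–ANCELLIN THEOREM AND EXPLICIT WEIGHTS FOR NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Després and Ancellin proved that every real univariate polynomial solves a contractive functional equation with piecewise linear data. We obtain their theorem, with all its choices of basis functions, by one substitution in Taylor's formula. With other basis functions, Lagrange interpolation gives Neural Network weights in closed form, the same for all polynomials of a given degree.

2020 *Mathematics Subject Classification.* 65Q20, 41A05, 68T07.

*Keywords.* Functional equation, Taylor's formula, Lagrange interpolation, Neural Networks.

## 1. Introduction

The parabola $x-x^2$ is the sum of a series of Takagi type [4], and Yarotsky [9] used this series to approximate smooth functions by deep ReLU Networks. Després and Ancellin [3, Theorem 2.1] extended the underlying functional equation to all polynomials, by allowing several inner functions. Their equation is the starting point of the training algorithm in [2]. Huang and Zhang [5] showed that if a single piecewise linear map provides both the inner function and the source term, then a $C^3$ solution is at most quadratic.

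The only earlier proof known to us is that of [3]. (The construction is also discussed in [1, Chapter 3], which we know only through [5].) That proof shows that the equation is equivalent to a family of local problems for the second derivative, and turns each of them into a matrix system. It then obtains invertibility by two separate reductions to Vandermonde matrices, bounds the solutions, and recovers the source term as a remainder.

We start instead from a Taylor expansion which is exact on the whole interval, and substitute a fixed expression for each power. The simplifications are the following: a) there is no auxiliary problem and no equivalence to prove, since the substitution produces the equation and its source term directly; b) one count of roots replaces the matrices and covers both families of basis functions; c) the contraction constant is read from the formula. The complete proof is in Section 2. Section 3 is independent of it. It shows that if the basis functions need not be translates of one another, then no lemma is needed and the threshold depends only on the degree.

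The basis functions of Section 2 come from [3], as does the observation that $O(1/h)$ coefficients of size $O(h^2)$ give a contraction. It is classical that the translates of a polynomial span all polynomials of at most the same degree. Recovering monomials from shifts and dilations of one function is a standard device in density theorems [6, 7]. Section 3 uses extrapolation in a scale parameter, in the manner of Richardson [8].

## 2. The contractive functional equation

We keep the notation of [3]. Let $I=[0,1]$, let $\|\cdot\|$ be the maximum norm on $I$, and let $P^n$ be the space of real polynomials of degree at most $n$. For an integer $m\ge2$, put $h=1/m$ and $x_j=jh$. The space $V_h$ consists of the continuous functions on $I$ which are affine on each subinterval $[x_j,x_{j+1}]$. Its subset $E_h$ consists of those which map $I$ into $I$ and are non constant on exactly one subinterval.

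**Problem 1.** *Given $H\in P^n$, find $e_0\in V_h$, $e_1,\dots,e_r\in E_h$ and $\beta_1,\dots,\beta_r\in\mathbb R$ such that*

$$H=e_0+\sum_{i=1}^r\beta_i\,H\circ e_i\quad\text{on } I,\qquad K:=\sum_{i=1}^r|\beta_i|<1. \tag{2.1}$$

The ramp

$$T_j(x)=\max\bigl(0,\min(mx-j,1)\bigr)$$

rises from $0$ to $1$ on $[x_j,x_{j+1}]$ and is constant on either side. Given $n-1$ pairs $(a_i,b_i)\in I^2$ with $c_i:=b_i-a_i\ne0$, define

$$e_{i,j}=a_i+c_iT_j\in E_h,\qquad 1\le i\le n-1,\quad 0\le j\le m-1. \tag{2.2}$$

There are $m(n-1)$ such functions. Exactly $n-1$ of them are non constant on a given subinterval, and they are repeated by translation: $e_{i,j}(x)=e_{i,0}(x-x_j)$.

**Theorem 2.1** (Després–Ancellin). *For every $H\in P^n$ there is $m_*\ge2$ such that Problem 1 has a solution for all $m\ge m_*$.*

*More precisely, let $n\ge2$ and fix any pairs $(a_i,b_i)$ as above which satisfy one of the two conditions*

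*(A) the $c_i$ are all equal and the $a_i$ are distinct;*

*(B) $H(x)=x^n$ and $a_ib_l\ne a_lb_i$ for all $i\ne l$.*

*Then the solution can be built on the $r=m(n-1)$ functions (2.2), with $m_*$ depending only on $H$ and on these pairs.*

Conditions (A) and (B) are those of Lemmas 2.3 and 2.2 of [3]. They are printed there for indices up to $n-2$, which must be read as $n-1$, since otherwise two pairs could coincide.

The expressions to be substituted in Taylor's formula are given by the next lemma, in which the mesh plays no role.

**Lemma 2.1.** *Let $H$ have degree $d$ with $2\le d\le n$, and assume (A) or (B). There are $u_k\in P^1$ and $w_{i,k}\in\mathbb R$ such that*

$$y^k=u_k(y)+\sum_{i=1}^{n-1}w_{i,k}\,H(a_i+c_iy),\qquad 2\le k\le d. \tag{2.3}$$

*Proof.* Take $Q(y)=H(c_1y)$ and $s_i=a_i/c_i$. Under either condition the $s_i$ are distinct, and $H(a_i+c_iy)$ is a nonzero multiple of $Q(y+s_i)$. So it suffices to show that $P^1$ and the $Q(\cdot+s_i)$ span $P^d$.

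Let $\varphi$ be a linear form on $P^d$ which vanishes on all of them. Since $Q^{(d-1)},Q^{(d)}\in P^1$, Taylor's formula gives

$$\varphi\bigl(Q(\cdot+s)\bigr)=\sum_{k=0}^{d-2}\varphi\bigl(Q^{(k)}\bigr)\frac{s^k}{k!}.$$

This polynomial in $s$ has $n-1>d-2$ distinct roots, so it is zero. Thus $\varphi$ vanishes on $Q,Q',\dots,Q^{(d)}$. These have degrees $d,d-1,\dots,0$, hence $\varphi=0$. □

*Proof of Theorem 2.1.* If $H$ is affine, take $e_0=H$ and all coefficients zero. Assume now that $d=\deg H\ge2$. Pairs satisfying (A) exist, for instance $(a_i,b_i)=\bigl(\frac{i-1}{n},\frac in\bigr)$, so it is enough to prove the second assertion.

For $x\in I$, one has $H(x_j+hT_j(x))-H(x_j)=H(\min(x,x_{j+1}))-H(\min(x,x_j))$. Sum over $j$. The right side telescopes, and Taylor's formula on the left side gives

$$H(x)=H(0)+\sum_{j=0}^{m-1}\sum_{k=1}^{d}\frac{h^kH^{(k)}(x_j)}{k!}\,T_j(x)^k. \tag{2.4}$$

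For each $k\ge2$, substitute (2.3) with $y=T_j(x)$, that is

$$T_j^k=u_k\circ T_j+\sum_{i=1}^{n-1}w_{i,k}\,H\circ e_{i,j}.$$

The constant $H(0)$ and the terms in $T_j$ and $u_k\circ T_j$ belong to $V_h$. Calling their sum $e_0$, we get

$$H=e_0+\sum_{i,j}\beta_{i,j}\,H\circ e_{i,j},\qquad \beta_{i,j}=\sum_{k=2}^{d}\frac{h^kH^{(k)}(x_j)}{k!}\,w_{i,k}. \tag{2.5}$$

There are $m$ values of $j$, and $h^k\le 1/m^2$ for $k\ge2$. Therefore

$$K\le\frac Cm,\qquad C=\sum_{k=2}^d\sum_{i=1}^{n-1}\frac{\|H^{(k)}\|}{k!}\,|w_{i,k}|.$$

The constant $C$ does not depend on $m$, so any integer $m_*>\max(1,C)$ is suitable. □

As an example, take $H(x)=x^3$ with the pairs $(0,1)$ and $(1,0)$. The identities (2.3) are

$$y^2=y-\tfrac13+\tfrac13H(y)+\tfrac13H(1-y),\qquad y^3=H(y).$$

Formula (2.5) gives $\beta_{1,j}=(j+1)h^3$ and $\beta_{2,j}=jh^3$, so $K=1/m$ for every $m\ge2$. For $m=2$ the nonzero coefficients are $\frac18,\frac18,\frac14$, those of the cubic example in [3].

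## 3. Explicit weights for Neural Networks

The coefficients in (2.1) are the weights of the Networks built in [3, Section 3], where they are computed for each $H$ by solving linear systems or by training. They can be written down once for all $H\in P^n$ if the ramps are also shifted vertically from one subinterval to the next.

### 3.1. A closed formula

Let $n\ge2$ and $N=n-1$. Fix distinct nodes $t_1,\dots,t_N\in(0,1]$, with Lagrange polynomials $\ell_i(t)=\prod_{l\ne i}\frac{t-t_l}{t_i-t_l}$. For $1\le i\le N$ and $0\le j\le m-1$, set

$$z_j=\frac j{m-1},\qquad f_{i,j}=(1-t_i)z_j+t_iT_j,\qquad \beta_i=\frac{h^2}{t_i^2}\,\ell_i(h). \tag{3.1}$$

The values of $f_{i,j}$ are convex combinations of points of $I$, so $f_{i,j}\in E_h$.

**Theorem 3.1.** *For every $H\in P^n$ and every $m\ge2$,*

$$e_0:=H-\sum_{i,j}\beta_i\,H\circ f_{i,j}\in V_h.$$

*The corresponding constant $K=h\sum_i|\ell_i(h)|/t_i^2$ does not depend on $H$ and tends to $0$ as $m\to\infty$.*

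*Proof.* Fix $x\in(x_j,x_{j+1})$ and note that $x=(1-h)z_j+hT_j(x)$. The function $t\mapsto H''\bigl((1-t)z_j+tT_j(x)\bigr)$ is a polynomial of degree less than $N$. Lagrange's formula at $t=h$ gives

$$H''(x)=\sum_i\ell_i(h)\,H''(f_{i,j}(x))=\sum_i\beta_i\,(H\circ f_{i,j})''(x),$$

because $f_{i,j}$ has slope $t_i/h$ near $x$. The $f_{i,j'}$ with $j'\ne j$ are constant near $x$, so $e_0''(x)=0$. As $e_0$ is continuous, it belongs to $V_h$. Finally $K=m\sum_i|\beta_i|$, and each $\ell_i$ is bounded on $I$. □

This proves the first assertion of Theorem 2.1 again, still with $r=m(n-1)$. The threshold can be made explicit.

**Proposition 3.1.** *With $t_i=i^2/N^2$, one has $K<1$ for all $m\ge3(n-1)^4$.*

*Proof.* Here $0<h<t_l$ for every $l$, so

$$|\ell_i(h)|\le\prod_{l\ne i}\frac{l^2}{|l-i|\,(l+i)}=\frac{2\,(N!)^2}{(N-i)!\,(N+i)!}\le2.$$

Hence $K\le2hN^4\sum_{i\ge1}i^{-4}<3N^4/m\le1$. □

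### 3.2. Accuracy

Take the nodes and the mesh of Proposition 3.1. The operator $\mathcal LG=\sum_{i,j}\beta_i\,G\circ f_{i,j}$ has norm at most $K<1$ on $C^0(I)$. As in [3], the iterates $H_0=0$, $H_{k+1}=e_0+\mathcal LH_k$ are ReLU Networks, since they are obtained from ramps by compositions and affine combinations. From $H-H_k=\mathcal L^kH$ we get

$$\|H-H_k\|\le K^k\|H\|.$$

The operator $\mathcal L$ and the rate $K$ are the same for all $H\in P^n$. Only the source term $e_0$ depends on $H$, and it does so linearly.

## 4. Final remarks

Firstly, the conclusion of Lemma 2.1 is necessary as well as sufficient for given pairs $(a_i,b_i)$ to work on all fine meshes. Suppose that $d=\deg H\ge2$ and that (2.1) holds with the functions (2.2) for some $m\ge d-1$. Restriction to the subintervals shows that each polynomial $H(x_j+hy)$ lies in the span of $P^1$ and the $H(a_i+c_iy)$. The finite differences in $j$ of orders $0,\dots,d-2$ have degrees $d,\dots,2$ in $y$, and (2.3) follows. So the one algebraic fact used in Section 2 is itself a consequence of the theorem.

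Secondly, the last section of [3] asks about continuous piecewise polynomials. Let $H$ be such a function on a uniform mesh with $m_0$ subintervals, and let $d\ge2$ be the largest degree of its pieces. Choose $d-1$ pairs satisfying (A) inside a subinterval where the degree is $d$. Lemma 2.1, applied to that piece, gives (2.3) for $y\in I$. If $m$ is a multiple of $m_0$, then (2.4) holds with right derivatives at $x_j$, and these are bounded independently of $m$. The same substitution therefore solves (2.1) for all sufficiently large multiples $m$ of $m_0$.
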